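# A short proof of the Izmailov–Solodov theorem on Newton iterates with a noncritical dual limit

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Solodov showed that damped Newton iterates for a degenerate equality-constrained problem can approach a noncritical Lagrange multiplier only in a special way. We give a short proof of their main result, which concerns stationary points where all first derivatives vanish, under its original hypotheses. The first assertion is read off the Newton system written for the end point of the full step. The second, for quadratic data and under a directional assumption, follows because a limit of singular matrices is singular. One auxiliary mapping extends the argument to constraint Jacobians of any rank, without Liapunov–Schmidt elimination. In that setting the first assertion needs only second derivatives. The second, for three times differentiable data, acquires an extra alternative, and examples show that it cannot be omitted.

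**Keywords** Critical multiplier · Degenerate constraints · Newton method · SQP · Second-order sufficient condition

**Mathematics Subject Classification** 90C30 · 90C55

## 1 Introduction

This note concerns the equality-constrained problem

$$\text{minimize } f(x)\ \text{ subject to } F(x)=0, \tag{1}$$

with $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^l$. Its Lagrangian is $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$, and its Lagrange system is $\Phi(x,\lambda)=0$, where $\Phi=(L_x,F)$. The subscripts $x$ and $\lambda$ denote partial derivatives. We fix a stationary point, place it at the origin, and write $\Lambda=\{\lambda\mid L_x(0,\lambda)=0\}$ for its nonempty set of multipliers. Throughout, $f$ and $F$ are twice differentiable near $0$, with second derivatives continuous at $0$. No constraint qualification is imposed.

**Definition 1** A multiplier $\bar\lambda\in\Lambda$ is *noncritical* if $\xi=0$ is the only vector satisfying

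$$F'(0)\xi=0,\qquad L_{xx}(0,\bar\lambda)\xi\in\operatorname{im}F'(0)^{\mathrm T}.$$

The remaining multipliers are *critical*.

The second-order sufficient condition (SOSC) requires $L_{xx}(0,\bar\lambda)$ to be positive definite on $\ker F'(0)$, and it implies noncriticality.

By a *damped Newton trajectory* we mean any sequence $\{(x^k,\lambda^k)\}$ for which

$$\Phi(x^k,\lambda^k)+\Phi'(x^k,\lambda^k)(\xi^k,\eta^k)=0, \tag{2}$$

$$x^{k+1}=x^k+\alpha_k\xi^k,\qquad \lambda^{k+1}=\lambda^k+\beta_k\eta^k, \tag{3}$$

with stepsizes $0<\check\alpha\le\alpha_k\le\hat\alpha$ and $\beta_k\ge\check\beta>0$.

Izmailov [2] observed that such trajectories tend to select critical multipliers. Izmailov and Solodov [4] explained this by deriving restrictive consequences of convergence to a noncritical one. Their main result, [4, Proposition 1], treats the case $f'(0)=0$, $F'(0)=0$. In [4, Sect. 3] they pass to arbitrary rank by the Liapunov–Schmidt procedure, rigorously for the first assertion of that proposition and heuristically for the second.

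Further examples and other algorithms are studied in [5, 6], and accounts of the subject appear in [7, Chap. 7] and [8]. The results of [3, 9, 11] are of a different kind: under additional hypotheses, they exhibit starting points from which the iterates converge to a critical multiplier or solution. Primal superlinear convergence at noncritical multipliers, obtained in [4, Proposition 2], is developed further in [1, 10, 12].

Our aim is to simplify the proof of [4, Proposition 1] and of its extension to arbitrary rank. We use only elementary calculus and linear algebra. We know of no shorter proof in the later literature, although our step-by-step comparison (Remarks 1 and 2) is with [4] and has not been carried out against the full texts of [5–8].

We keep most of the notation of [4]. Normalizing $f(0)=0$, write the second-order Taylor expansions as

$$f(x)=\langle a,x\rangle+\tfrac12\langle Ax,x\rangle+r(x),\qquad F(x)=B_1x+\tfrac12B_2[x,x]+R(x).$$

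Here $A$ and $B_2$ are symmetric, $R(x)=o(\|x\|^2)$ and $R'(x)=o(\|x\|)$. Let $B_2[x]$ be the matrix of $\xi\mapsto B_2[x,\xi]$, and put $H(\lambda)=L_{xx}(0,\lambda)$. We also set

$$z^k=x^k+\xi^k=\frac{x^{k+1}-(1-\alpha_k)x^k}{\alpha_k},\qquad \chi^k=\frac{x^k}{\|x^k\|}\quad(\text{if }x^k\ne0).$$

Thus $z^k$ is the point that a full primal step would reach. The notation $u^k=o(t_k)$ means that $\|u^k\|\le\varepsilon_kt_k$ for large $k$, with $\varepsilon_k\to0$, so that $t_k=0$ is allowed.

Section 2 proves the main result and deduces a sharper conclusion for strict minimizers. Section 3 treats arbitrary rank, and Sect. 4 concludes.

## 2 The completely degenerate case

The assumptions of [4] concern a damped Newton trajectory, an infinite index set $K$, and a multiplier $\bar\lambda\in\Lambda$:

- **(A1)** $(x^k,\lambda^k)\to(0,\bar\lambda)$ along $K$.
- **(A2)** $\lambda^{k+1}\to\bar\lambda$ along $K$.
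- **(A3)** Along some infinite set $\tilde K\subset K$, the vectors $x^k$ and $z^k$ are nonzero, $\chi^k$ has a limit $\chi$, and $z^k/\|z^k\|$ tends to $\chi$ or to $-\chi$.

In [4], (A3) is written for $\alpha_kz^k$, which is equivalent because $\alpha_k>0$.

In this section $a=0$ and $B_1=0$. Then $\Lambda=\mathbf R^l$, and $\bar\lambda$ is noncritical exactly when $H(\bar\lambda)$ is nonsingular.

**Proposition 1** (Izmailov and Solodov [4]) *Let $a=0$ and $B_1=0$, and let a damped Newton trajectory satisfy (A1) and (A2) with a noncritical $\bar\lambda$.*

*(a) Along $K$ we have $B_2[x^k,x^k]=o(\|x^k\|^2)$. Hence $B_2[\chi,\chi]=0$ for every accumulation point $\chi$ of $\{\chi^k\mid k\in K,\ x^k\ne0\}$.*

*(b) If also $r\equiv0$, $R\equiv0$ and (A3) holds, then the matrix*

$$S=B_2[\chi]\,H(\bar\lambda)^{-1}B_2[\chi]^{\mathrm T}$$

*is singular.*

The reason for (a) is a conflict between the two blocks of (2). The first block is nearly linear in $x$, and so it forces $\xi^k\approx-x^k$. The second is nearly quadratic, and is solved to leading order by $-x^k/2$. These are compatible only if $B_2[x^k]$ almost annihilates $x^k$. For (b), we exhibit singular matrices converging to $S$.

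*Proof* (a) Limits are taken along $K$. By (A1) and (A2),

$$\|\eta^k\|\le\check\beta^{-1}\|\lambda^{k+1}-\lambda^k\|\to0.$$

The mapping $G=L_x$ has the following properties:

$$G(0,\cdot)\equiv0,\qquad G_\lambda(x,\lambda)=O(\|x\|),\qquad G_x\text{ is continuous and nonsingular at }(0,\bar\lambda). \tag{4}$$

Put $M_k=G_x(x^k,\lambda^k)$ and $e^k=M_kx^k-G(x^k,\lambda^k)$. In terms of $z^k$, the Newton system (2) reads

$$M_kz^k=e^k-G_\lambda(x^k,\lambda^k)\eta^k, \tag{5}$$

$$F'(x^k)z^k=F'(x^k)x^k-F(x^k)=\tfrac12B_2[x^k,x^k]+o(\|x^k\|^2). \tag{6}$$

Since $G(0,\lambda^k)=0$, the mean value inequality gives

$$\|e^k\|\le\|x^k\|\sup_{0\le t\le1}\|M_k-G_x(tx^k,\lambda^k)\|=o(\|x^k\|). \tag{7}$$

So the right-hand side of (5) is $o(\|x^k\|)$. As $M_k$ has a nonsingular limit,

$$z^k=o(\|x^k\|). \tag{8}$$

Because $F'(x^k)=O(\|x^k\|)$, the left-hand side of (6) is $o(\|x^k\|^2)$, which proves (a).

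(b) Take $k\in\tilde K$ large. Now $G(x,\lambda)=Ax+B_2[x]^{\mathrm T}\lambda$ is linear in $x$. Hence $e^k=0$, and (5) becomes

$$M_kz^k=-B_2[x^k]^{\mathrm T}\eta^k. \tag{9}$$

In particular $\eta^k\ne0$, since $z^k\ne0$. Let $Q_k$ be the orthogonal projector onto $(z^k)^\perp$. By (9), the matrix

$$S_k=B_2[\chi]\,Q_k\,M_k^{-1}B_2[\chi^k]^{\mathrm T}$$

annihilates $\eta^k$, so $\det S_k=0$. By (A3) we have $Q_k\to I-\chi\chi^{\mathrm T}$, and by (a) we have $B_2[\chi]\chi=0$. Therefore $S_k\to S$, and $\det S=0$. □

*Remark 1* Relations (8) and (9) are already present in [4], in formulas (19) and (20) there. That paper solves for $\xi^k$ using $H(\lambda^k)$, absorbs remainders that themselves contain $\xi^k$, and substitutes the result to obtain a Schur complement equation. It then proves (b) by contradiction, through two successive lower bounds. Using the actual Hessian $M_k$ and the unknown $z^k$ avoids both the absorption and the Schur complement equation. Inserting $Q_k$ removes all estimates from (b).

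In [4], singularity of $S$ under SOSC is ruled out by a generic 2-regularity property of $B_2$. One further identity makes genericity unnecessary, and also covers indefinite $H(\bar\lambda)$.

**Corollary 1** *Let $a=0$, $B_1=0$, $r\equiv0$ and $R\equiv0$, and let a damped Newton trajectory satisfy (A1)–(A3). If $0$ is a strict local minimizer of (1), in particular if SOSC holds for some multiplier, then $\bar\lambda$ is critical.*

*Proof* Suppose that $\bar\lambda$ is noncritical. Equation (6) now has no remainder, and says that $B_2[x^k](x^k-2z^k)=0$. Together with (9), this yields

$$\langle M_kz^k,\;x^k-2z^k\rangle=0.$$

Divide by $\|z^k\|\|x^k\|$ and pass to the limit along $\tilde K$. By (8) and (A3), we obtain $\langle H(\bar\lambda)\chi,\chi\rangle=0$. Since $B_2[\chi,\chi]=0$, this means that $\langle A\chi,\chi\rangle=0$. Thus $f$ and $F$ both vanish on the line spanned by $\chi$, and $0$ is not a strict local minimizer. □

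## 3 The case of arbitrary rank

We now drop the conditions $a=0$ and $B_1=0$. Let $\Pi$ and $P$ be the orthogonal projectors onto $\ker B_1$ and $\ker B_1^{\mathrm T}$, respectively, so that $\Pi B_1^{\mathrm T}=0$ and $PB_1=0$. Noncriticality of $\bar\lambda$ means that the reduced Hessian $\hat H=\Pi H(\bar\lambda)|_{\ker B_1}$ is invertible on $\ker B_1$. Set

$$\delta_k=\|x^k\|+\operatorname{dist}(\lambda^k,\Lambda).$$

**Proposition 2** *Let a damped Newton trajectory satisfy (A1) and (A2) with a noncritical $\bar\lambda$.*

*(a) Along $K$ we have $z^k=o(\|x^k\|)$ and $PB_2[x^k,x^k]=o(\|x^k\|^2)$.*

*(b) Suppose also that $f$ and $F$ are three times differentiable at $0$ and that (A3) holds. Then either the operator*

$$\hat S=PB_2[\chi]\,\hat H^{-1}\,\Pi B_2[\chi]^{\mathrm T}$$

*annihilates a nonzero vector of $\ker B_1^{\mathrm T}$, or*

$$\eta^k=O(\delta_k)\quad\text{and}\quad z^k=O(\|x^k\|\delta_k)\qquad\text{along }\tilde K. \tag{10}$$

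*Proof* (a) In place of $L_x$, take

$$G(x,\lambda)=\Pi L_x(x,\lambda)+B_1^{\mathrm T}F(x). \tag{11}$$

We check (4). First, $G(0,\lambda)=\Pi B_1^{\mathrm T}(\lambda-\bar\lambda)=0$. Next,

$$G_\lambda(x,\lambda)=\Pi F'(x)^{\mathrm T}=\Pi B_2[x]^{\mathrm T}+o(\|x\|). \tag{12}$$

Finally, $G_x$ is continuous at $(0,\bar\lambda)$, where it equals $M=\Pi H(\bar\lambda)+B_1^{\mathrm T}B_1$. The two summands have orthogonal ranges. So $M\xi=0$ implies $B_1\xi=0$ and $\Pi H(\bar\lambda)\xi=0$, whence $\xi=0$ by noncriticality.

Since $G$ is a constant matrix times $\Phi$, equation (2) implies (5) for this $G$, with $M_k$ and $e^k$ defined as before. The derivation of (7) and (8) used only (4), (5) and $\eta^k\to0$, so both remain valid. Relation (6) holds for any $B_1$. Multiply it by $P$, and use (8) and $PF'(x^k)=O(\|x^k\|)$. This proves (a).

(b) Take $k\in\tilde K$ large. The additional smoothness gives $G_x(x,\lambda^k)-G_x(0,\lambda^k)=O(\|x\|)$ uniformly in $k$, so $e^k=O(\|x^k\|^2)$ by the inequality in (7). With $Q_k$ as before, put

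$$\hat S_k=\|x^k\|^{-1}PB_2[\chi]\,Q_k\,M_k^{-1}G_\lambda(x^k,\lambda^k).$$

Part (a) gives $PB_2[\chi]\chi=0$, so $PB_2[\chi]Q_k\to PB_2[\chi]$. Also, $M$ agrees with $\hat H$ on $\ker B_1$, so $M^{-1}\Pi=\hat H^{-1}\Pi$. Hence $\hat S_k\to\hat S$ by (12). From (5) and $Q_kz^k=0$ we get

$$\hat S_k\eta^k=\|x^k\|^{-1}PB_2[\chi]\,Q_k\,M_k^{-1}e^k=O(\|x^k\|).$$

Moreover, $\xi^k=O(\|x^k\|)$ by (8), and $L_x$ vanishes on $\{0\}\times\Lambda$. The first block of (2) therefore gives

$$F'(x^k)^{\mathrm T}\eta^k=-L_x(x^k,\lambda^k)-L_{xx}(x^k,\lambda^k)\xi^k=O(\delta_k).$$

Suppose that $\ker\hat S\cap\ker B_1^{\mathrm T}=\{0\}$. Then the operators $\eta\mapsto(\hat S_k\eta,\,F'(x^k)^{\mathrm T}\eta)$ have an injective limit, and the last two estimates imply $\eta^k=O(\delta_k)$. Substituting this into (5) gives $z^k=O(\|x^k\|\delta_k)$. □

*Remark 2* Part (a) contains the estimate (30) of [4, Sect. 3], without the third derivatives assumed there. In [4] the Newton system is split into four projected blocks, and three components of the step are eliminated in turn. The mapping (11) corresponds to two of these blocks, and these two already control $z^k$.

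The residual behind (11) is not new. The projected Lagrangian gradient and the constraint violation appear together in the primal error bound of Fernández, Izmailov and Solodov [1, Theorem 2.3]. The fact that this residual vanishes at the stationary point for all nearby admissible dual variables is used in [12, Lemma 4.1]. Combining its two parts into one square system lets us do without an error bound theorem.

*Remark 3* In [4, Remark 1 and Sect. 3], singularity of $\hat S$ is deduced from lower bounds, numbered (28) and (45) there, that are presented as plausible but are not proved in general. In their respective settings, they imply $\|PB_2[x^k,z^k]\|\ge\gamma\|x^k\|^2\delta_k$ for some $\gamma>0$. This excludes (10), because (A3) and $PB_2[\chi,\chi]=0$ give $PB_2[x^k,z^k]=o(\|x^k\|\|z^k\|)$. Thus Proposition 2(b) contains those conditional conclusions. The condition $\delta_k=o(\|\eta^k\|)$ also excludes (10), which covers the case $\|x^k\|=o(\|\eta^k\|)$ singled out in [4, Remark 1].

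The next two examples show that alternative (10) is needed once we allow either a cubic term or a nonzero $B_1$. Both use $\alpha_k=\beta_k=1$.

*Example 1* Let $f(x)=\frac12(x_1^2+x_2^2)+\frac13x_1^3$ and $F(x)=x_1x_2$, so that $a=0$ and $B_1=0$. At $x=(t,0)$ with $t>0$, and $\lambda=0$, system (2) is

$$(1+2t)\xi_1=-t-t^2,\qquad \xi_2+t\eta=0,\qquad t\xi_2=0.$$

The trajectory starting at such a point is therefore

$$x^k=(t_k,0),\qquad\lambda^k=0,\qquad t_{k+1}=\frac{t_k^2}{1+2t_k}\in\Bigl(0,\frac{t_k}2\Bigr). \tag{13}$$

It satisfies (A1)–(A3) with $\chi=(1,0)$ and $\bar\lambda=0$. Here $H(0)=I$, so SOSC holds. However, $B_2[\chi]=(0\ \ 1)$, and thus $\hat S=S=1$.

*Example 2* Let $f(x)=\frac12x_2^2$ and $F(x)=(x_1+x_1^2,\ x_1x_2)$, so that $r\equiv0$, $R\equiv0$ and $B_1=\operatorname{diag}(1,0)$. At $x=(t,0)$ with $t>0$, and $\lambda=0$, the matrix $F'(x)=\operatorname{diag}(1+2t,t)$ is invertible. The second block of (2) gives the same $\xi$ as in Example 1, and the first block then gives $\eta=0$. The trajectory is again (13). Now $\Pi=P=\operatorname{diag}(0,1)$, $\hat H=1$ and $B_2[\chi]=\operatorname{diag}(2,1)$. Hence SOSC holds, while $\hat S$ is the identity on $\ker B_1^{\mathrm T}$.

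Finally, [4, Proposition 2] follows at once.

**Corollary 2** *If a damped Newton trajectory converges to $(0,\bar\lambda)$ with $\bar\lambda\in\Lambda$ noncritical, and $\alpha_k=1$ for all large $k$, then $x^{k+1}=o(\|x^k\|)$.*

*Proof* For large $k$ we have $x^{k+1}=z^k$. Apply Proposition 2(a) with $K=\{0,1,\dots\}$. □

## 4 Concluding remarks

Near a noncritical multiplier, the Lagrange system contains $n$ equations that vanish at $x=0$ for every $\lambda$ and are nonsingular in $x$. When the dual steps tend to zero, Newton's method for these equations alone forces $x^k+\xi^k=o(\|x^k\|)$. The linearized constraints then give the restriction on the primal directions, whatever the rank of the constraint Jacobian.

As in [4], these results describe trajectories that are assumed to converge, at least along a subsequence. They do not establish convergence or the directional assumption (A3). Examples 1 and 2 show that, outside the completely degenerate quadratic case, (A1)–(A3) alone imply neither criticality of the limit nor singularity of $\hat S$.

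## References

1. Fernández, D., Izmailov, A.F., Solodov, M.V.: Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. SIAM J. Optim. **20**, 3312–3334 (2010)
2. Izmailov, A.F.: On the analytical and numerical stability of critical Lagrange multipliers. Comput. Math. Math. Phys. **45**, 930–946 (2005)
3. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. **167**, 355–379 (2018)
4. Izmailov, A.F., Solodov, M.V.: On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions. Math. Program. **117**, 271–304 (2009)
5. Izmailov, A.F., Solodov, M.V.: Examples of dual behaviour of Newton-type methods on optimization problems with degenerate constraints. Comput. Optim. Appl. **42**, 231–264 (2009)
6. Izmailov, A.F., Solodov, M.V.: On attraction of linearly constrained Lagrangian methods and of stabilized and quasi-Newton SQP methods to critical multipliers. Math. Program. **126**, 231–257 (2011)
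7. Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014)
8. Izmailov, A.F., Solodov, M.V.: Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. TOP **23**, 1–26 (2015)
9. Izmailov, A.F., Uskov, E.I.: Attraction of Newton method to critical Lagrange multipliers: fully quadratic case. Math. Program. **152**, 33–73 (2015)
10. Sarabi, M.E.: Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization. arXiv:2007.06187 (2020)
11. Uskov, E.I.: On the attraction of Newton's method to critical Lagrange multipliers. Zh. Vychisl. Mat. Mat. Fiz. **53**, 1272–1286 (2013)
12. Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)
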